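# The Threshold for Parameterized Learning of k-Monomials and Related Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm PAC learns $k$-monomials with hypotheses that have $k\ln(1/\varepsilon)+O(k)$ relevant variables. We show that the leading constant cannot be improved in fixed parameter time. Under the Parameterized Inapproximability Hypothesis (PIH), monotone $k$-monomials are not learnable by circuits with $g(k)+(1-\gamma)k\ln(1/\varepsilon)$ relevant variables, for any $\gamma>0$ and any computable $g$. We use only the randomized search form of PIH, and this assumption is necessary: if it fails, then $2k+\gamma k\ln(1/\varepsilon)$ variables suffice for every $\gamma>0$. The proof also gives the threshold $\ln|U|$ for the parameterized approximation of set cover. In addition, we show that $k$-juntas are exactly learnable from equivalence queries with a W[1] oracle.

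**Subject Classification:** Learning theory, parameterized complexity.

## 1 Introduction

When a concept depends on only $k$ of $n$ attributes, one would like to learn it with a hypothesis that also depends on few attributes. The basic example is a *$k$-monomial*, a conjunction of at most $k$ literals. Haussler's greedy algorithm [12], in the form due to Warmuth (see [15, Chapter 2]), reaches error $\varepsilon$ in polynomial time with $\lceil k\ln(2/\varepsilon)\rceil$ literals. Exhaustive search needs only $k$ literals but takes time about $n^k$. We ask how many variables are needed when the running time may be $f(k)\,\mathrm{poly}(n,1/\varepsilon)$.

Arvind, Köbler and Lindner [1, Theorem 6] proved that circuits with $k$ relevant variables do not suffice, unless W[2] has randomized fixed parameter algorithms. They asked about $g(k)$ variables and pointed out the gap to the greedy bound. Their proof is a reduction from parameterized set cover, so later inapproximability results for that problem carry over. Lin, Ren, Sun and Wang [18] showed that every constant ratio is W[2]-hard. Karthik, Laekhanukit and Manurangsi [13] showed that every ratio depending only on $k$ is W[1]-hard (see also [17]). The strongest bounds we know of are due to Guruswami and Ren [11] and to Lin and Zheng [19], who both also report independent work of Karthik. They give W[1]-hardness for ratios of about $\log n/\log\log n$.

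Sharp constants are known in two neighbouring settings. For polynomial-time algorithms the threshold for set cover is $\ln|U|$ [8,5], but the optimum of the hard instances grows with their size. For covering as many elements as possible with $k$ sets, Cohen-Addad et al. [4] obtained the threshold $1-1/\mathrm e$ in fixed parameter time. Their reduction works under the Parameterized Inapproximability Hypothesis (PIH) of [20], and Karthik, Lee and Manurangsi [14] gave a converse. A learner with $k\ln(1/\varepsilon)$ variables, however, may select far more sets than any function of $k$.

In this paper we determine the threshold. Our main result (Theorem 10) is that, under PIH, monotone $k$-monomials cannot be learned in fixed parameter time by circuits with
$$g(k)+(1-\gamma)\,k\ln(1/\varepsilon)$$
relevant variables, for any $\gamma>0$ and any computable $g$. This holds even for learners that only handle $\varepsilon=1/n$. For set cover, it excludes the ratio $(1-\gamma)\ln|U|$. Both bounds match the greedy algorithm, including the leading constant.

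PIH is a stronger assumption than those of [1,11,19], but no weaker one can give this conclusion. If the form of PIH that we use is false, then the leading constant can be made arbitrarily small (Theorem 4). Thus the optimal constant is unconditionally either $1$ or $0$, and it is $1$ exactly when this form of PIH holds.

We also improve the query-learning result of [1], where $k$-juntas are learned from equivalence queries with a W[P] oracle. We show that a W[1] oracle and $O(2^k+k\log n)$ queries suffice. For majority votes of $k$-juntas, which are the hypotheses used in [1], the W[1] oracle is also necessary.

Section 2 fixes notation. Section 3 treats PAC learning and Section 4 treats exact learning. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Parameterized Complexity

An *fpt algorithm* runs in time $f(k)|x|^{O(1)}$ on an input $x$ with parameter $k$, where $f$ is computable. Randomized FPT refers to bounded error. We allow random choices with rational probabilities, since simulating them with fair coins changes success probabilities negligibly. We refer to [6] for the W-hierarchy and the W[1]-completeness of Clique.

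A *constraint satisfaction problem* (CSP) has variables $1,\dots,d$ with nonempty finite domains, and a list of $m\ge1$ constraints, possibly with repetitions. A constraint $e$ consists of a scope $I_e\subseteq[d]$ and an explicit set $R_e$ of allowed assignments to $I_e$. The CSP has *arity* $r$ if every scope has exactly $r$ elements, and it is *binary* if $r=2$. The *value* of an assignment is the fraction of constraints it satisfies. The parameter is $d+m$.

**Definition 1.** *In this paper,* PIH *is the following statement. There is a constant $\theta>0$ such that no randomized fpt algorithm, given a satisfiable binary CSP, finds with probability at least $1/2$ an assignment of value at least $1-\theta$.*

The usual formulation [20] concerns distinguishing satisfiable instances from those of value below $1-\theta$. If that problem is not in randomized FPT, then Definition 1 holds, because the value of an assignment can be checked. Its hardness was derived from the Exponential Time Hypothesis in [9]. A refutation of that hypothesis has since been announced (see [19]), and we make no use of it.

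### 2.2 Parameterized Learnability

A variable is *relevant* for a boolean function if flipping it changes the value on some input. A *$k$-junta* has at most $k$ relevant variables. A monomial is *monotone* if it contains no negations.

We use the learning models of [1]. A *PAC learner* receives $n,k,\varepsilon,\delta$ and labelled examples from an unknown distribution on $\{0,1\}^n$. With probability at least $1-\delta$ it must output a circuit with error at most $\varepsilon$. It is an *fpt* learner if it runs in time $f(k)\,\mathrm{poly}(n,1/\varepsilon,1/\delta)$. An *EQ-learner* submits hypotheses and receives counterexamples, and it must identify the target with probability at least $2/3$. It is an *fpt* learner if it runs in time $f(k)\,\mathrm{poly}(n)$. All learners may be randomized.

**Definition 2.** *A constant $c>0$ is* attainable *if, for some computable $g$, monotone $k$-monomials are fpt PAC-learnable by circuits with at most $g(k)+ck\ln(1/\varepsilon)$ relevant variables.*

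The greedy algorithm shows that $1$ is attainable.

## 3 PAC Learning of k-Monomials

### 3.1 Learning When PIH Fails

We begin with the upper bound. The following lemma is a search version of the reduction of Karthik, Lee and Manurangsi [14], and its proof follows their steps.

**Lemma 3.** *Suppose that PIH fails, and fix a rational $\xi\in(0,1)$. There is a randomized fpt algorithm that, given a set system with a cover of size at most $k$, finds with probability at least $3/8$ a family of at most $k$ sets leaving at most a $\xi$ fraction of the universe uncovered.*

*Proof.* Let the sets be $S_1,\dots,S_n$. We may assume $n\ge k\ge2$. Put $B=\lceil\log_k n\rceil$ and $J=\lceil4k\ln k/\xi^2\rceil$, and draw $J$ blocks of $B$ independent uniform elements. Consider a $k$-tuple of sets that misses more than a $\xi$ fraction of the universe. By Hoeffding's inequality, it misses at most a $\xi/2$ fraction of the sample with probability at most $\exp(-JB\xi^2/2)\le n^{-2k}$. So with probability at least $3/4$ this happens for no such tuple.

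Enumerate all matrices $(c_{ij})\in\{0,\dots,k\}^{k\times J}$ whose column sums lie between $k$ and $2k$. For each, form a binary CSP with variables $y_1,\dots,y_k\in[n]$ and $z_1,\dots,z_J$. The domain of $z_j$ consists of the maps from the positions of block $j$ to $[k]$ with $|z_j^{-1}(i)|\le c_{ij}B/k$ for all $i$. It has size at most $k^B\le kn$, and we skip the matrix if it is empty. Include $c_{ij}$ copies of the constraint that $S_{y_i}$ contains the elements at the positions $z_j^{-1}(i)$.

One of these CSPs is satisfiable: take a cover, let $z_j$ send each position to a set covering it, and put $c_{ij}=\lceil k|z_j^{-1}(i)|/B\rceil$. An assignment of value at least $1-\xi/4$ leaves at most $(\xi/4)(2kJ)(B/k)=\xi JB/2$ positions uncovered. Since PIH fails, we find such an assignment to the satisfiable CSP with probability at least $1/2$. We run the algorithm with its time bound on all the CSPs and return the best tuple of sets. □

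**Theorem 4.** *If PIH fails, then for every $\gamma>0$ the class of $k$-monomials is fpt PAC-learnable by monomials with at most $2k+\gamma k\ln(1/\varepsilon)$ literals.*

*Proof.* Draw $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ examples. With probability $1-\delta/2$, every monomial then has empirical error within $\varepsilon/2$ of its true error. Keep the literals that are true on all positive examples, and let each of them cover the negative examples on which it is false. The literals of the target form a cover.

Choose $\xi$ with $\ln(1/\xi)\ge\max\{1,1/\gamma\}$. Apply Lemma 3 to the uncovered negative examples, counted with multiplicity, for $\lceil\ln(2/\varepsilon)/\ln(1/\xi)\rceil\le2+\gamma\ln(1/\varepsilon)$ rounds. Success in a round can be checked, so repetition reduces the total failure probability to $\delta/2$. The conjunction of the chosen literals has empirical error at most $\varepsilon/2$. □

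### 3.2 Tokens and Cells

For a distribution $\mathcal D$ on $\{0,1\}^X$ and a set $T\subseteq X$, let
$$\mathrm{miss}_{\mathcal D}(T)=\Pr_{x\sim\mathcal D}[\,x_\tau=1\text{ for all }\tau\in T\,].$$
If $\mathcal D$ generates negative examples, this is the error of the monomial with variable set $T$. We will construct $\mathcal D$ from a satisfiable CSP so that some $K$ variables have error $0$. Every small set $T$ will either reveal a good assignment or have error at least about $\exp(-|T|/K)$, which is the error that the greedy algorithm guarantees.

The boolean variables will record a few CSP values in full and all the others by short hash values. Guessing hash values for a whole solution also occurs in [13,17,10]. Here it is essential that each CSP variable has its own hash index, and that a boolean variable omits the indices of the values it records in full.

Throughout, $N$ is an integer and $L=\lceil\ln^2N\rceil$. "Large $N$" means that $N$ exceeds a computable function of the quantities that do not depend on $N$. We first recall that random functions form a lossless expander.

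**Lemma 5.** *Let $c,d\ge1$ be integers and let $\eta\in(0,1)$ be rational. Put $q=\lfloor N^{1/d}\rfloor$ and $M=\lceil2d(c+1)/\eta\rceil$. For large $N$, independent random functions $h_1,\dots,h_M:[N^c]\to[q]$ satisfy, with probability at least $1-2/N$,*
$$\frac1M\sum_{j=1}^M|h_j(A)|\ge(1-\eta)|A|\qquad\text{for all }A\subseteq[N^c]\text{ with }|A|\le L.\tag{1}$$

*Proof.* Fix $A$ of size $a\ge1$ and expose its $Ma$ hash values one at a time. Whatever the past, each repeats an earlier value of the same function with probability at most $L/q$. For large $N$ we have $2^{1/\eta}L/q\le N^{-1/(2d)}$. Hence more than $\eta Ma$ repetitions occur with probability at most $2^{Ma}(L/q)^{\eta Ma}\le N^{-(c+1)a}$. There are at most $N^{ca}$ sets of size $a$, and $\sum_{a\ge1}N^{-a}\le2/N$. □

We use (1) in the following form. Take a set of at most $L$ tuples and apply $h_j$, for uniform $j$, to one fixed coordinate. The expected number of distinct tuples is then at least $1-\eta$ times the original number. To see this, apply (1) to each class of tuples that agree on the other coordinates.

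Now fix a CSP of arity $r$ with $d$ variables, $m$ constraints and domains contained in $[N^c]$. Fix also functions $h_1,\dots,h_M$ as in Lemma 5.

- A *slot* is a pair $(e,u)$, where $e$ is a constraint and $u\in[M]^{[d]\setminus I_e}$. There are $K=mM^{d-r}$ slots.
- A *token* in this slot is a tuple $(e,u,b,\alpha)$ with $b\in[q]^{[d]\setminus I_e}$ and $\alpha\in R_e$. For large $N$ there are at most $KN^{cr+1}\le N^{cr+2}$ tokens.
- The slot and its tokens are *active* at $v\in[M]^d$ if $v$ extends $u$.
- A *cell* is a pair $(v,a)\in[M]^d\times[q]^d$. The token *lies in* this cell if it is active at $v$, $a_i=b_i$ for $i\notin I_e$, and $a_i=h_{v_i}(\alpha_i)$ for $i\in I_e$.

There are at most $M^dN$ cells, and every token lies in exactly $M^r$ of them. For a set $T$ of tokens, let $T(v)$ consist of those active at $v$, and let $T(v,a)$ consist of those lying in $(v,a)$. For uniform $v$,
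$$\mathbb E_v|T(v)|=M^{r-d}|T|=m|T|/K.\tag{2}$$

A satisfying assignment $z$ defines a set $T_z$ of $K$ tokens, one in each slot, by $b_i=h_{u_i}(z_i)$ and $\alpha=z|_{I_e}$. For every $v$, the set $T_z(v)$ contains one token for each constraint. All of these lie in the cell
$$C_z(v)=\big(v,(h_{v_1}(z_1),\dots,h_{v_d}(z_d))\big).$$

A cell is *clean* for $T$ if the partial assignments $\alpha$ of the tokens in $T(v,a)$ agree wherever they overlap. Otherwise it is *dirty*. A token in a given cell is determined by $e$ and $\alpha$, so the tokens of $T$ in a clean cell belong to distinct constraints. Merging them gives an assignment that satisfies at least $|T(v,a)|$ constraints.

Let $\mathrm{bad}_T(v)$ be the sum of $|T(v,a)|$ over all $a$ for which $(v,a)$ is dirty. The next lemma shows that dirty cells hold few tokens, however $T$ is chosen.

**Lemma 6.** *If (1) holds and $|T|\le L$, then $\mathbb E_v\,\mathrm{bad}_T(v)\le(m+1)r\eta\;\mathbb E_v|T(v)|$.*

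*Proof.* We first count dirty cells. For $i\in[d]$, let $Y_i(v)$ be the set of tuples $(\alpha_i,(a_j)_{j\ne i})$, taken over all $a$ and all tokens in $T(v,a)$ whose scope contains $i$. This set does not depend on $v_i$. Let $Y_i'(v)\subseteq[q]^d$ result from it by replacing $\alpha_i$ with $h_{v_i}(\alpha_i)$. If $(v,a)$ is dirty, then for some $i$ the tuple $a$ has two preimages in $Y_i(v)$. So there are at most $\sum_i(|Y_i(v)|-|Y_i'(v)|)$ dirty cells at $v$. Average the $i$-th term over $v_i$ first. By (1), the expected number of dirty cells is at most
$$\eta\sum_i\mathbb E_v|Y_i(v)|\le r\eta\,\mathbb E_v|T(v)|.$$

Next, define the *surplus* of a cell as $|T(v,a)|$ minus the number of constraints represented in $T(v,a)$. Consider a slot $(e,u)$ containing $w$ tokens of $T$, and condition on its being active. The indices $v_i$ with $i\in I_e$ remain independent and uniform. Hashing the $r$ coordinates of $\alpha$ one after another shows that these tokens occupy at least $(1-\eta)^rw\ge(1-r\eta)w$ cells at $v$ in expectation. Summing over slots, the expected total surplus at $v$ is at most $r\eta\,\mathbb E_v|T(v)|$.

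Finally, $\mathrm{bad}_T(v)$ is at most $m$ times the number of dirty cells at $v$, plus the total surplus at $v$. □

### 3.3 Two Distributions of Negative Examples

In the next two lemmas, $r$ is a constant and $\Pi$ is a CSP of arity $r$ with $d$ variables and $m$ constraints. Its relations are nonempty, its domains are contained in $[N]$, and $N$ is large. A *decoder* is a deterministic algorithm that receives a set $T$ of size at most $L$ and either outputs an assignment to $\Pi$ or fails. All constructions, samplers and decoders run in time $f(d+m)N^{O(1)}$, where the exponent depends only on $r$.

The first distribution makes the error decay at most exponentially in $|T|$, although at a poor rate.

**Lemma 7.** *There are integers $K_0,\lambda_0$, computable from $d$ and $m$, and a randomized construction of a nonempty set $X_0$ with $|X_0|\le N^{r+2}$, a sampler for a distribution $\mathcal D_0$ on $\{0,1\}^{X_0}$, and a decoder, with the following properties.*

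1) *If $\Pi$ is satisfiable, then $\mathrm{miss}_{\mathcal D_0}(T)=0$ for some $T$ of size $K_0$.*
2) *With probability at least $1-2/N$ over the construction, every $T$ with $|T|\le L$ is either decoded to a satisfying assignment or has $\mathrm{miss}_{\mathcal D_0}(T)\ge\exp(-\lambda_0|T|)$.*

*Proof.* Apply Section 3.2 to $\Pi$ with $c=1$ and $\eta=1/(2(m+1)r)$. Let $X_0$ be the set of tokens and $K_0$ the number of slots.

To sample $x$, give every cell a *rank* and a *pointer*, all independently. The rank equals $j$ with probability $2^{-j-1}$ for $0\le j<L$, and it equals $L$ with probability $2^{-L}$. The pointer is a uniform constraint. Set $x_\tau=0$ if and only if, among the cells containing $\tau$, some cell of minimum rank points to the constraint of $\tau$.

For 1), let $z$ satisfy $\Pi$. The tokens of $T_z$ lie only in the cells $C_z(v)$. Choose one of these cells with minimum rank. It contains a token of $T_z$ for the constraint to which it points, and this token is set to $0$.

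For 2), assume (1). Call a cell *full* for a set of tokens if it contains a token of that set for each of the $m$ constraints. Let $T_0=T$, and let $T_{j+1}$ consist of the tokens of $T_j$ all of whose cells are full for $T_j$. The decoder looks for some $j\le L$ and a cell that is both full and clean for $T_j$. Such a cell yields a satisfying assignment.

Suppose there is none. Then every cell containing a token of $T_{j+1}$ is dirty for $T_j$, so $|T_{j+1}(v)|\le\mathrm{bad}_{T_j}(v)$. Lemma 6 and (2) give $|T_{j+1}|\le|T_j|/2$. In particular, $T_L$ is empty.

For each cell $C$ containing a token of $T$, let $\rho(C)\le L$ be the least $j$ such that $C$ is not full for $T_j$. Let $p(C)$ be a constraint for which $C$ contains no token of $T_{\rho(C)}$. There are at most $M^r|T|$ such cells, and
$$\sum_C\rho(C)=\sum_{j\ge0}|\{C: C\text{ is full for }T_j\}|\le\sum_{j\ge0}M^r|T_j|\le2M^r|T|.$$
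The event that every such $C$ receives rank $\rho(C)$ and pointer $p(C)$ therefore has probability at least
$$\prod_C\frac{2^{-\rho(C)-1}}{m}\ge(8m)^{-M^r|T|}.$$

Assume this event and let $\tau\in T_j\setminus T_{j+1}$. All cells of $\tau$ have rank at least $j$, and one of them has rank exactly $j$. A cell of rank $j$ points to a constraint for which it contains no token of $T_j$. So no cell of $\tau$ with rank $j$ points to the constraint of $\tau$, and $x_\tau=1$. We can take any integer $\lambda_0\ge M^r\ln(8m)$. □

We now obtain the optimal rate. A random pointer partitions the tokens of a cell, as in Feige's partition systems [8]. This is efficient on clean cells, but a dirty cell may contain a token for every pointer. We therefore replace the pointer, with small probability, by a sample from $\mathcal D_0$. The poor rate $\lambda_0$ then matters only on dirty cells. Since the new hash functions are chosen after $\lambda_0$ is known, we can make those cells rare enough.

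**Lemma 8.** *Fix a rational $\sigma\in(0,1/10]$. There is an integer $K$, computable from $d$ and $m$, and a randomized construction of a set $X$ with $|X|\le N^{(r+1)(r+2)+2}$, a sampler for a distribution $\mathcal D$ on $\{0,1\}^X$, and a decoder, with the following properties.*

1) *If $\Pi$ is satisfiable, then $\mathrm{miss}_{\mathcal D}(T)=0$ for some $T$ of size $K$.*
2) *With probability at least $1-4/N$ over the construction, every $T$ with $|T|\le L$ is either decoded to an assignment of value greater than $\sigma$ or has*
$$\mathrm{miss}_{\mathcal D}(T)\ge\exp\big(-(1+4\sigma)|T|/K\big).$$

*Proof.* Take $X_0,\mathcal D_0,K_0,\lambda_0$ from Lemma 7. Define a CSP $\Pi'$ by adding variables $y_1,\dots,y_{K_0}$ with domain $X_0$ to those of $\Pi$. Its constraints are the pairs $(e,t)$ with $t\in[K_0]$, having scope $I_e\cup\{y_t\}$ and relation $R_e\times X_0$. Thus $\Pi'$ has arity $r+1$ and $m'=mK_0$ constraints. An assignment to $\Pi'$ has the same value as its restriction to $\Pi$.

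Put $\beta=\sigma/m'$, choose an integer $\Lambda\ge\lambda_0+\ln(1/\beta)$, and let
$$\eta=\frac{\sigma}{\Lambda\, m'(m'+1)(r+1)}.$$
Apply Section 3.2 to $\Pi'$ with this $\eta$, with $c=r+2$, and with fresh hash functions. From now on, tokens and cells refer to $\Pi'$. Let $X$ be the set of tokens and $K$ the number of slots. For a token $\tau$ with constraint $(e,t)$, write $y(\tau)\in X_0$ for the value it gives to $y_t$.

To sample $x$, choose $v$ uniformly and treat each cell $(v,a)$ independently, as follows.

- With probability $1-\beta$, choose a uniform constraint of $\Pi'$. Set to $0$ the tokens in the cell that belong to this constraint.
- With probability $\beta$, draw a fresh $x^0\sim\mathcal D_0$. Set to $0$ the tokens $\tau$ in the cell with $x^0_{y(\tau)}=0$.

All other tokens, including those not active at $v$, are set to $1$.

For 1), extend a satisfying assignment of $\Pi$ to an assignment $z$ of $\Pi'$ by letting $y_1,\dots,y_{K_0}$ enumerate the set from part 1) of Lemma 7. The cell $C_z(v)$ contains a token of $T_z$ for every constraint $(e,t)$. In the first case, the token of the chosen constraint is set to $0$. In the second case, $x^0$ is zero at the value of some $y_t$, and the tokens of $T_z$ in the cell with this $t$ are set to $0$. Hence $\mathrm{miss}_{\mathcal D}(T_z)=0$.

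For 2), assume that the first construction succeeds and that the new hash functions satisfy (1). The decoder inspects every cell $(v,a)$. If the cell is clean and $|T(v,a)|>\sigma m'$, merging its tokens gives an assignment of value greater than $\sigma$. The decoder also runs the decoder of Lemma 7 on $\{y(\tau):\tau\in T(v,a)\}$, and outputs any satisfying assignment found in this way.

Suppose that all these attempts fail. Fix $v$, and consider a cell with $w=|T(v,a)|\ge1$. Let $P_a$ be the probability, given $v$, that all these $w$ tokens are set to $1$.

If the cell is clean, then $w\le\sigma m'$. Some token of $T(v,a)$ is set to $0$ with probability at most $w/m'+\beta\le p$, where $p=(1+\sigma)w/m'\le\sigma+\sigma^2$. Since $(1+\sigma)/(1-\sigma-\sigma^2)\le1+3\sigma$ for $\sigma\le1/10$,
$$P_a\ge1-p\ge\exp\Big(-\frac p{1-p}\Big)\ge\exp\big(-(1+3\sigma)w/m'\big).$$
If the cell is dirty, we count only the second case of the sampler. By Lemma 7,
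$$P_a\ge\beta\exp(-\lambda_0w)\ge\exp(-\Lambda w).$$

The cells at $v$ partition $T(v)$ and are treated independently. Using Jensen's inequality, and then Lemma 6 and (2) for $\Pi'$, we obtain
$$
\begin{aligned}
\mathrm{miss}_{\mathcal D}(T)&\ge\mathbb E_v\exp\Big(-\frac{1+3\sigma}{m'}|T(v)|-\Lambda\,\mathrm{bad}_T(v)\Big)\\
&\ge\exp\Big(-\Big(\frac{1+3\sigma}{m'}+\Lambda(m'+1)(r+1)\eta\Big)\frac{m'|T|}{K}\Big)\\
&=\exp\big(-(1+4\sigma)|T|/K\big).\qquad\square
\end{aligned}
$$

### 3.4 The Lower Bound

Sampling from $\mathcal D$ gives an explicit set cover instance.

**Theorem 9.** *Fix $\theta,\gamma\in(0,1)$ and a computable function $g$. There is a randomized fpt algorithm that, given a binary CSP $\Gamma$, either correctly reports that $\Gamma$ is unsatisfiable or outputs an integer $K$ and a set system with $s$ elements and at most $s$ sets. Here $K$ is bounded by a computable function of the parameter of $\Gamma$, and the following hold.*

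1) *If $\Gamma$ is satisfiable, then there is a cover of size $K$.*
2) *With probability at least $9/10$, every cover of size at most $g(K)+(1-\gamma)K\ln(s+2)$ can be converted in fpt time into an assignment to $\Gamma$ of value greater than $1-\theta$.*

*Proof.* Choose a rational $\sigma\in(0,\gamma/10]$ and an integer $t$ with $(1-\theta)^t\le\sigma$. Let $\Pi$ have one constraint for each $t$-tuple of constraints of $\Gamma$, namely their conjunction. Pad all scopes to size $r=2t$, using dummy variables with one-element domains. An assignment of value $\mu$ in $\Gamma$ has value $\mu^t$ in $\Pi$. So value greater than $\sigma$ in $\Pi$ implies value greater than $1-\theta$ in $\Gamma$. If a relation of $\Pi$ is empty, report that $\Gamma$ is unsatisfiable.

Otherwise let $N$ be the maximum of the largest domain size and a sufficiently large computable function of the parameter. Apply Lemma 8, put $s=N^{(r+1)(r+2)+2}$, and draw $x^{(1)},\dots,x^{(s)}$ independently from $\mathcal D$. The universe is $[s]$, and each $\tau\in X$ gives the set $\{j:x^{(j)}_\tau=0\}$. As $r$ is constant, this takes fpt time. Part 1) follows from Lemma 8.

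Let $\ell=(1-\gamma/2)K\ln s$. Since $K$ does not depend on $N$, for large $N$ we have
$$g(K)+(1-\gamma)K\ln(s+2)\le\ell\le L.$$
Fix a successful outcome of the construction in Lemma 8, and note that its decoder does not depend on the sample. If $|T|\le\ell$ and $T$ is not decoded to an assignment of value greater than $\sigma$, then
$$\mathrm{miss}_{\mathcal D}(T)\ge s^{-(1+\gamma/2)(1-\gamma/2)}=s^{-1+\gamma^2/4}.$$
So $T$ is a cover with probability at most $\exp(-s^{\gamma^2/4})$. There are at most $(s+1)^L=\exp(O(\ln^3N))$ such sets. The total failure probability is at most $4/N+\exp(O(\ln^3N)-s^{\gamma^2/4})$, which is below $1/10$ for large $N$. □

We pass from set cover to learning by the method of Pitt and Valiant [21] and Haussler [12], as in [1]. Our hypotheses may have too many relevant variables to detect them by random flips, so we locate them with the help of the examples.

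**Theorem 10.** *Assume PIH. For every $\gamma\in(0,1)$ and every computable $g$, monotone $k$-monomials are not fpt PAC-learnable by circuits with at most*
$$g(k)+(1-\gamma)\,k\ln(1/\varepsilon)$$
*relevant variables. This holds even if the learner need only work for $\varepsilon=1/n$ and $\delta=1/4$.*

*Proof.* Suppose that $\mathcal A$ is such a learner, and let $\theta$ be the constant of Definition 1. Given a satisfiable binary CSP, apply Theorem 9. Use $n=s+2$ boolean variables, one for each set and the rest as padding. For each element $j$, form a negative example $x^{(j)}$ whose zeros are exactly the sets containing $j$. Add the positive example $1^n$. By part 1) of Theorem 9, these labels are given by a monotone $K$-monomial.

Run $\mathcal A$ with $k=K$, $\varepsilon=1/n$ and $\delta=1/4$, drawing uniformly from this list of $s+1$ examples. Each example has probability greater than $\varepsilon$. So with probability at least $3/4$ we obtain a circuit $h$ that is correct on all of them and has at most $g(K)+(1-\gamma)K\ln(s+2)$ relevant variables.

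For each $j$, walk from $1^n$ to $x^{(j)}$ by changing ones to zeros, one at a time. At some step the value of $h$ changes. The variable changed at that step is relevant for $h$, and its set contains $j$. These variables form a cover whose size is at most the number of relevant variables of $h$. By part 2) of Theorem 9, we obtain an assignment of value greater than $1-\theta$. The procedure takes fpt time and succeeds with probability at least $3/4-1/10>1/2$, contradicting PIH. □

**Corollary 11.** *The following statements are equivalent.*

1) *PIH holds.*
2) *No constant $c<1$ is attainable.*
3) *Some constant $c>0$ is not attainable.*
4) *There are no $\gamma\in(0,1)$, computable $g$ and randomized fpt algorithm that, given a set system over $U$ with a cover of size $k$, finds with probability at least $2/3$ a cover of size at most $g(k)+(1-\gamma)k\ln|U|$.*

*In particular, the infimum of the attainable constants is either $0$ or $1$.*

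*Proof.* Theorem 10 shows that 1) implies 2), which implies 3). Theorem 4 shows that 3) implies 1). Theorem 9 shows that 1) implies 4), since $2/3-1/10>1/2$. If PIH fails, then iterating Lemma 3 with $\xi=1/8$ gives a cover of size at most $k+\frac12k\ln|U|$, so 4) fails. □

Theorem 9 also applies to the decision problems. If $\Gamma$ has no assignment of value greater than $1-\theta$, then with probability at least $9/10$ the set system has no cover of size at most $(1-\gamma)K\ln s$. Hence the usual gap version of binary CSP reduces, by a randomized fpt reduction, to set cover with gap $(1-\gamma)\ln|U|$.

## 4 Exact Learning of k-Juntas

Like [1], we use the strategy of Bshouty et al. [3]: sample concepts that agree with all counterexamples so far, and submit their majority vote. The point is that the learner sees only $f(k)\log n$ counterexamples, which makes the sampling a W[1] task. A similar observation for set cover with a small universe appears in [18].

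Let $n\ge2$ and $b=\lceil\log_2n\rceil$, and fix a map from $\{0,1\}^b$ onto $[n]$. A *name* of a $k$-junta consists of $k$ indices in $\{0,1\}^b$ and $2^k$ table bits. It has $k+2^k$ components and length $s=kb+2^k$.

**Lemma 12.** *Given at most $6s$ labelled examples and a system of affine equations over $\mathbb F_2$ in $s$ unknowns, one can decide in fpt time with a* W[1] *oracle whether some name satisfies the equations and agrees with the examples.*

*Proof.* By Gaussian elimination we may assume that there are at most $s$ equations. Split the examples, and also the equations, into groups of size at most $b$. Since $s\le(k+2^k)b$, the number of groups is bounded in terms of $k$. We build a CSP with one variable for each component of the name, and with auxiliary variables that hold words of at most $b$ bits.

For each group of examples, introduce a word for each index, listing the values of the indexed variable on the group. Introduce also a word of copies of each table bit. Each of these words is a function of one component. Evaluate on them, bit by bit, a circuit of fan-in two for table lookup, using one new word per gate. Require the output word to equal the labels. For each group of equations, the vector of left-hand sides is a sum of $k+2^k$ words, each a function of one component. Check this sum by introducing its partial sums.

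Every constraint has at most three variables, every domain has size at most $2n$, and the number $m$ of constraints is bounded in terms of $k$. Form the graph whose vertices are pairs of a constraint and an allowed tuple, and join compatible tuples of different constraints. It has an $m$-clique if and only if the CSP is satisfiable. □

By adding equations that fix single bits, we can also find such a name and test whether it is unique.

**Theorem 13.** *The class of $k$-juntas is fpt EQ-learnable with a* W[1] *oracle, using at most $6(2^k+k\lceil\log_2n\rceil)$ queries. Each hypothesis is the majority vote of an odd-length list of $k$-juntas. An fpt EQ-learner with such hypotheses and no oracle exists if and only if* W[1] *is contained in randomized* FPT.

*Proof.* Let $C$ be the set of names that agree with the counterexamples so far, and let $c=|C|\ge1$. We sample from $C$ by hashing [22,23]. Let $p_l$ be the probability that a random affine map $\mathbb F_2^s\to\mathbb F_2^l$ has a zero in $C$. Then $p_0=1$, and the union bound and Chebyshev's inequality give $1-2^l/c\le p_l\le c/2^l$. Using Lemma 12, estimate $p_0,\dots,p_{s+2}$ to within $1/4$. Let $l\ge1$ be the first index whose estimate is at most $1/2$. Then $p_l\le3/4$ and $p_{l-1}\ge1/4$, so $2c\le2^{l+3}\le64c$.

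Choose a random affine map into $\mathbb F_2^{l+3}$, and output its zero in $C$ if there is exactly one. By pairwise independence, each name in $C$ is output with probability between $2^{-l-4}$ and $2^{-l-3}$. So a trial succeeds with probability at least $1/128$. Given success, each name has probability at most $2/c$.

Submit the majority vote of $p$ independent samples, with $p$ odd. If fewer than $c/8$ names give the value $y$ on an input $x$, then the vote gives $y$ with probability at most $\exp(-p/8)$, by Hoeffding's inequality. Take $p=O(n+\log s)$ and apply a union bound over $x$. With polynomially many trials, except with probability $1/(20s)$, the estimates and the sampling succeed and every possible counterexample removes at least $c/8$ names. Since $2^s(7/8)^{6s}<1$, the learner finishes within $6s$ queries with probability at least $2/3$.

If W[1] is contained in randomized FPT, the oracle can be simulated. For the converse we use the linear-span distribution, as in [2,16]. It is W[1]-hard to decide whether a vector $y$ is a sum of at most $k$ columns of a matrix $A$ over $\mathbb F_2$ [7]. Consider the labelled examples $(z^{\mathsf T}A,z^{\mathsf T}y)$ for uniform $z$. On a positive instance, the labels are given by a $k$-junta. On a negative instance, the label is uniform and independent of any $k$ coordinates.

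In the negative case, write values as $\pm1$ and consider a vote of $p$ juntas. The label times the sum of the juntas has expectation $0$. This product is at least $1$ when the vote is right, and at least $-p$ otherwise. So the vote has error at least $1/(p+1)$.

Run a supposed learner for its time bound $t$, so that $p\le t$. For each hypothesis, including the final one, look for a counterexample among $O(t^2)$ random examples. Accept if none is found. Reject if the simulation ends without acceptance or produces a malformed hypothesis. Positive instances are accepted with probability at least $2/3$, and negative instances with probability at most $1/3$. □

## 5 Discussion and Open Problems

Under PIH, fixed parameter time does not improve the leading term of the greedy bound, either for learning $k$-monomials or for set cover. By Corollary 11, deriving this from the assumption that W[1] is not contained in randomized FPT is equivalent to deriving the search form of PIH from that assumption. To our knowledge this remains open.

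Our reduction increases the parameter greatly, so it does not give a running time lower bound of the form $n^{\Omega(k)}$. It also uses randomness, both for the hash functions and for the examples. It would be interesting to remove either limitation.

Finally, our lower bounds restrict the form of the hypotheses. They do not settle the question of [1] whether $k$-juntas are fpt PAC-learnable by unrestricted circuits. Theorem 13 shows that a negative answer would imply that W[1] is not contained in randomized FPT, since an EQ-learner yields a PAC learner.

## References

1. Arvind, V., Köbler, J., Lindner, W.: Parameterized learnability of k-juntas and related problems. In: ALT 2007, LNAI 4754, pp. 120–134 (2007)
2. Bhattacharyya, A., Gadekar, A., Ghoshal, S., Saket, R.: On the hardness of learning sparse parities. arXiv:1511.08270 (2015)
3. Bshouty, N., Cleve, R., Gavaldà, R., Kannan, S., Tamon, C.: Oracles and queries that are sufficient for exact learning. Journal of Computer and System Sciences 52, 421–433 (1996)
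4. Cohen-Addad, V., Gupta, A., Kumar, A., Lee, E., Li, J.: Tight FPT approximations for k-median and k-means. In: ICALP (2019)
5. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: STOC, pp. 624–633 (2014)
6. Downey, R.G., Fellows, M.R.: Parameterized Complexity. Springer (1999)
7. Downey, R.G., Fellows, M.R., Vardy, A., Whittle, G.: The parametrized complexity of some fundamental problems in coding theory. SIAM Journal on Computing 29(2), 545–570 (1999)
8. Feige, U.: A threshold of ln n for approximating set cover. Journal of the ACM 45(4), 634–652 (1998)
9. Guruswami, V., Lin, B., Ren, X., Sun, Y., Wu, K.: Parameterized inapproximability hypothesis under exponential time hypothesis. In: STOC (2024)
10. Guruswami, V., Lin, B., Ren, X., Zheng, X.: On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852 (2026)
11. Guruswami, V., Ren, X.: Almost optimal FPT inapproximability for k-SetCover. arXiv:2609.19685 (2026)
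12. Haussler, D.: Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. Artificial Intelligence 36, 177–221 (1988)
13. Karthik C. S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. Journal of the ACM 66(5), Article 33 (2019)
14. Karthik C. S., Lee, E., Manurangsi, P.: On equivalence of parameterized inapproximability of k-median, k-max-coverage, and 2-CSP. arXiv:2407.08917 (2024)
15. Kearns, M.J., Vazirani, U.V.: An Introduction to Computational Learning Theory. MIT Press (1994)
16. Koch, C., Strassle, C., Tan, L.-Y.: Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096 (2024)
17. Lin, B.: A simple gap-producing reduction for the parameterized set cover problem. In: ICALP, pp. 81:1–81:15 (2019)
18. Lin, B., Ren, X., Sun, Y., Wang, X.: Constant approximating parameterized k-SetCover is W[2]-hard. In: SODA, pp. 3305–3316 (2023)
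19. Lin, B., Zheng, X.: Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623 (2026)
20. Lokshtanov, D., Ramanujan, M.S., Saurabh, S., Zehavi, M.: Parameterized complexity and approximability of directed odd cycle transversal. In: SODA (2020)
21. Pitt, L., Valiant, L.G.: Computational limitations on learning from examples. Journal of the ACM 35(4), 965–984 (1988)
22. Stockmeyer, L.: The complexity of approximate counting. In: STOC, pp. 118–126 (1983)
23. Valiant, L., Vazirani, V.: NP is as easy as detecting unique solutions. Theoretical Computer Science 47, 85–93 (1986)
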